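# Optimal Difference-of-Q Functions Inherit the Dimension of Future Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-centered abstraction keeps only the state information needed to compare actions. Cao and Zhou (2024) show that, under the behavior policy, the difference-of-$Q$ function at a given stage can be estimated at a rate set by the dimension of its own abstraction. For the optimal policy, they guarantee only the rate of the hardest stage. We determine how much of this gap can be closed. Suppose the optimal contrast at stage $j$ is $\beta_j$-smooth in $k_j$ coordinates, let $p_j=k_j/\beta_j$, and let $\alpha$ be the margin exponent. Up to logarithms, the minimax error at stage $t$ is $n^{-1/(2+p_t^*)}$, where
$$p_t^*=\max\Big\{p_t,\ \tfrac{2}{2+\alpha}\max_{j>t}p_j\Big\}.$$
The margin therefore discounts the dimension of later decisions but does not remove it. When state densities are bounded above and below and $\alpha\le1$, we find a second minimax rate, with three regimes. For sparse linear contrasts there is no discount. If tomorrow's contrast uses $k\le d^{1-\eta}$ of $d$ coordinates, today's cannot be estimated faster than $\sqrt{k\log d/n}$, even with a constant action gap and only two known candidates. The same threshold limits screening of a single coordinate. All lower bounds hold in randomized experiments with known transitions.

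*Subject classifications:* Dynamic programming: Markov; Statistics: estimation, nonparametric; Decision analysis: sequential.

## 1. Introduction

Sequential decisions often differ in how much information they require. Whether to admit a patient may depend on one severity score, while the treatment after admission depends on many measurements. Whether to send a promotion may depend on price sensitivity alone, while the recommendations that follow use a long purchase history. An analyst with limited historical data would like to learn the simple decision at a correspondingly small cost.

Cao and Zhou (2024) make this goal precise through *decision-centered abstractions*, which preserve the contrast $\tau_t^\pi(s)=Q_t^\pi(s,1)-Q_t^\pi(s,0)$. Each stage has its own set of decision-relevant coordinates. When $\pi$ is the behavior policy, they screen these coordinates and estimate $\tau_t^\pi$ at a rate governed by their number (their Proposition 6 and Corollary 3). For the optimal contrast $\tau_t^*$, their Theorem 2 gives the slowest estimation rate over all stages.

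There is reason to expect that this theorem can be improved. Later stages affect $\tau_t^*$ through the actions taken there. These actions depend only on the signs of later contrasts, and a wrong sign costs little where a contrast is small. One might even hope that a strong margin condition frees each stage from the complexity of its successors.

We make three contributions. First, we give an estimator whose error at stage $t$ depends on later stages through a smaller, margin-weighted complexity. Second, we prove lower bounds with matching exponents for smooth contrasts, under both arbitrary and regular state distributions. Third, we show that sparse linear contrasts allow no improvement: future sparsity is inherited in full, for estimation and for screening.

As an example, take two stages with Lipschitz contrasts and $\alpha=1$. Let the first decision use one coordinate and the second use ten. Up to logarithms, the errors for $\tau_1^*$ are as follows.

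| Setting | $L_2$ error |
|---|---|
| Slowest-stage guarantee of Cao and Zhou, at best | $n^{-1/12}$ |
| Minimax, arbitrary state distributions (Theorem 2) | $n^{-3/26}$ |
| Minimax, regular state distributions (Theorem 3) | $n^{-1/8}$ |
| Optimal second-stage policy revealed | $n^{-1/3}$ |

Section 3 sets up the problem, Section 4 gives the estimator, and Section 5 gives the minimax rates. Proofs are in the Supplementary Materials.

## 2. Related work

Optimal contrasts are the optimal blip functions of dynamic treatment regimes, whose nonregularity near ties is classical (Robins 2004). Luedtke and van der Laan (2016b) estimate them by backward regression of doubly robust pseudo-outcomes, and our estimator has that form. Shi et al. (2022) give upper bounds for a smooth optimal contrast in stationary problems and leave lower bounds open. Kojima (2026) decomposes the propagation of errors in recursive $Q$-learning. For fixed treatment sequences, weighting already permits direct regression on the contrast (Frauen et al. 2024). Our question is what any method must lose when the continuation policy is unknown and the stages differ in complexity.

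Single-stage minimax theory studies the cost of rough nuisance functions (Kennedy et al. 2024, Liu and Neykov 2026). That cost disappears when the behavior policy is known, whereas ours remains. Fast regret rates under a margin are due to Audibert and Tsybakov (2007) for classification; see Hu et al. (2024) for offline reinforcement learning. Luedtke and van der Laan (2016a) and Whitehouse et al. (2025) give sufficient conditions for root-$n$ inference on the scalar optimal value. Our target is a function, and future errors can concentrate on a small part of its domain. This concentration determines our exponents.

We borrow two tools. The upper bound uses the disagreement-based regression of Amortila et al. (2024), developed for covariate shift. The lower bounds use moment matching for nonsmooth functionals, following Lepski et al. (1999) and Cai and Low (2011). We implement the matching with random characters whose product is fixed, a standard source of limited independence. In Gaussian regression, detection becomes easier than estimation once $k\gg\sqrt d$ (Ingster et al. 2010). The characters allow our sparse lower bound to keep the full estimation rate beyond that threshold.

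## 3. Problem Setup

Consider a Markov decision process with fixed horizon $T$, actions $\{0,1\}$, rewards $|R_t|\le1$, and discount $\gamma\in(0,1]$. Rewards and transitions may depend on the stage, which can equivalently be recorded in the state. Write $Q_t^*$, $V_t^*$ and $\tau_t^*=Q_t^*(\cdot,1)-Q_t^*(\cdot,0)$ for the optimal quantities. The *decision loss* of a deterministic policy at stage $t$ is
$$\ell_t^\pi(s)=V_t^*(s)-Q_t^*(s,\pi_t(s)).$$
It equals $|\tau_t^*(s)|$ where $\pi_t$ errs and zero elsewhere. Norms of stage-$t$ functions are taken under the behavior distribution of $S_t$.

**Assumption 1 (Trajectories and overlap).** We observe $n$ independent trajectories from a Markov behavior policy with $\pi_t^b(a\mid s)\ge\epsilon$, where $0<\epsilon\le1/2$.

**Assumption 2 (Well-specified optimal contrasts).** For each $t$, $\tau_t^*$ belongs to a known class $\mathcal G_t$.

**Assumption 3 (Margin).** For some $\alpha\ge0$ and $M<\infty$, $P(|\tau_t^*(S_t)|\le x)\le Mx^\alpha$ for all $t$ and $x>0$.

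We study the minimax estimation error and minimax decision loss,
$$\mathfrak R_t=\inf_{\hat\tau}\sup\ \mathbb E\|\hat\tau-\tau_t^*\|_2,\qquad \mathfrak L_t=\inf_{\hat\pi}\sup\ \mathbb E\|\ell_t^{\hat\pi}\|_1 .$$
The suprema run over all problems satisfying Assumptions 1–3, and the learner is given $\pi^b$. Constants in $\lesssim$ may depend on $T,\gamma,\epsilon,\alpha,M$ and, for smooth classes, on their dimensions and smoothness. In the lower bounds for smooth classes, $n$ is large and $M$ is a sufficiently large constant.

## 4. Estimation: Separate Resolutions for Acting and Reporting

**Pseudo-outcomes.** Let $\hat\pi_j^b\ge\epsilon$ and $|\hat Q_j|\le T$ be estimates of $\pi_j^b$ and $Q_j^*$ from an independent sample, on which we condition. For a continuation policy $\pi$, set $W_{T+1}=0$ and use the doubly robust recursion (Jiang and Li 2016)
$$\Gamma_j(a)=\hat Q_j(S_j,a)+\frac{\mathbb I[A_j=a]}{\hat\pi_j^b(a\mid S_j)}\{R_j+\gamma W_{j+1}-\hat Q_j(S_j,a)\},\qquad W_j=\Gamma_j(\pi_j(S_j)).$$
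The stage-$t$ pseudo-outcome is $Y_t^\pi=\Gamma_t(1)-\Gamma_t(0)$, which is bounded by a constant. Define the nuisance remainder
$$\zeta_j(s)=\max_a\big|(\hat\pi_j^b-\pi_j^b)(a\mid s)\,(\hat Q_j-Q_j^*)(s,a)\big|,\qquad \rho=\max_j\|\zeta_j\|_2 .$$
When $\pi^b$ is known, $\rho=0$ even if $\hat Q=0$.

**Regression at resolution $u$.** Clip all candidate contrasts to $[-2T,2T]$. Let $\mathcal F_t(u)$ be a smallest sup-norm $u$-cover of $\mathcal G_t$, and put $H_t(u)=\log|\mathcal F_t(u)|$. Disagreement-based regression returns
$$\hat f\in\arg\min_{f\in\mathcal F_t(u)}\ \max_{g\in\mathcal F_t(u)}\ \mathbb E_n\Big[\mathbb I[|f-g|\ge4u]\{(Y-f)^2-(Y-g)^2\}\Big],\tag{1}$$
where $\mathbb E_n$ is the sample mean. Define the *margin-weighted radius*
$$r_t(\alpha)^2=\inf_{0<u\le1}\Big\{u^{2+\alpha}+\frac{1+H_t(u)}n\Big\},$$
and let $u_t(\alpha)$ attain the infimum within a factor of two. The usual entropy rate for regression is $r_t(0)$, and $r_t(\alpha)\le r_t(0)$.

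**Algorithm 1 (Two-resolution backward estimation).** Split the trajectories into $T$ balanced folds. For $t=T,\dots,1$:

1. On fold $t$, form $Y_t^{\hat\pi}$ from the rules $\hat\pi_{t+1},\dots,\hat\pi_T$.
2. Solve (1) at resolution $u_t(\alpha)$ and set $\hat\pi_t=\mathbb I[\hat f>0]$.
3. Solve (1) at resolution $u_t(0)$ and report the result as $\hat\tau_t$.

**Theorem 1 (Margin-weighted dependence on the future).** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $t$,*
$$\mathbb E\|\hat\tau_t-\tau_t^*\|_2\lesssim r_t(0)+\max_{j>t}r_j(\alpha)+\rho .$$
*Moreover, with $\bar r_t=\max_{j\ge t}r_j(\alpha)+\rho$,*
$$\mathbb E\|\ell_t^{\hat\pi}\|_2^2\lesssim\bar r_t^{\,2},\qquad \mathbb E\|\ell_t^{\hat\pi}\|_1\lesssim\bar r_t^{\,\frac{2+2\alpha}{2+\alpha}},\qquad \mathbb E[V_1^*(S_1)-V_1^{\hat\pi}(S_1)]\lesssim\bar r_1^{\,\frac{2+2\alpha}{2+\alpha}} .$$

Compared with Theorem 2 of Cao and Zhou, margin-weighted radii replace the later-stage estimation rates in the contrast bound, and replace all estimation rates in the value bound. Only the optimal contrasts must be well specified, rather than the contrasts of every greedy continuation policy. The nuisance condition also differs: our product involves $Q^*$, while theirs involves a state-conditional mean.

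## 5. Minimax Rates

### 5.1. Smooth contrasts

Let $X_j\in[0,1]^{k_j}$, with $k_j\ge1$, be a known subvector of $S_j$. The rest of the state is unrestricted. Let $\mathcal G_j$ be the unit Hölder ball of order $\beta_j$ in $X_j$. That is, derivatives of order less than $\beta_j$ are bounded by one, and those of order $\lceil\beta_j\rceil-1$ are $(\beta_j-\lceil\beta_j\rceil+1)$-Hölder with constant one. Write $p_j=k_j/\beta_j$. Fix $t<T$ and put $p_{>t}=\max_{j>t}p_j$.

**Theorem 2 (Inherited dimension).** *Let $p_t^*=\max\{p_t,\ 2p_{>t}/(2+\alpha)\}$ and $\bar p=\max\{p_t,p_{>t}\}$. For every $\alpha\ge0$,*
$$n^{-\frac1{2+p_t^*}}(\log n)^{-(2+\alpha)}\lesssim\mathfrak R_t\lesssim n^{-\frac1{2+p_t^*}},$$
$$n^{-\frac{1+\alpha}{2+\alpha+\bar p}}(\log n)^{-(2+2\alpha)}\lesssim\mathfrak L_t\lesssim n^{-\frac{1+\alpha}{2+\alpha+\bar p}} .$$
*The parts of the lower bounds due to $p_{>t}$ hold even when $S_t$ takes two values and $\tau_t^*$ is one of two known functions.*

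Stage $t$ therefore attains its own estimation exponent exactly when $p_{>t}\le(1+\alpha/2)p_t$. The second display concerns a decision-maker who commits only to today's action and will act optimally afterward. Even with two states, that single choice has the regret exponent of the hardest later decision.

The logarithms arise from the Hölder construction. As a bound in terms of entropy, the dependence on the future in Theorem 1 is sharp up to constants.

**Proposition 1 (Sharpness for a given entropy).** *Fix $p>0$ and $j>t$. For each large $n$ there are classes with $|\mathcal G_i|\le2$ for $i\ne j$, and $H_j(x)\lesssim x^{-p}$ uniformly in $x$ and $n$, such that for a sufficiently large constant $M$,*
$$\mathfrak R_t\gtrsim n^{-\frac{2+\alpha}{2(2+\alpha+p)}},\qquad\mathfrak L_t\gtrsim n^{-\frac{1+\alpha}{2+\alpha+p}} .$$

### 5.2. Regular state distributions

The hard instances above contain a rare state. Inheritance persists without one. Let $\mathfrak R_t^{\rm reg}$ be the minimax error when every $X_j$ also has a density between $1/2$ and $2$ on its cube.

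**Theorem 3 (Three regimes).** *Let $0\le\alpha\le1$. Up to powers of $\log n$,*
$$\mathfrak R_t^{\rm reg}\asymp n^{-\frac1{2+p_t}}+n^{-\frac{\kappa}{2+p_{>t}}},\qquad
\kappa=\begin{cases}1+\alpha/2,&p_t\ge\alpha,\\[1mm](1+\alpha)\dfrac{2+p_t}{2+2p_t},&p_t<\alpha.\end{cases}$$
*The lower bound holds with every $X_j$ exactly uniform.*

To interpret $\kappa$, let $\delta=n^{-1/(2+p_{>t})}$. Future mistakes have size about $\delta$ and probability about $\delta^\alpha$. They shift today's regression target by at most $\delta$ pointwise and $\delta^{1+\alpha}$ on average. When $p_t\ge\alpha$, today's class contains a function that saturates both bounds, and its $L_2$ norm is $\delta^{1+\alpha/2}$. When $p_t<\alpha$, today's contrast is too smooth to take that shape, and part of the shift can be removed.

### 5.3. Sparse contrasts and screening

Now let $S_j\in[-1,1]^d$. Let each $\mathcal G_j$ consist of the affine functions with coefficients in $[-1,1]$ and at most $k$ nonzero slopes.

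**Theorem 4 (Future sparsity is inherited in full).** *Fix $\eta\in(0,1)$ and $t<T$. There are $c>0$ and $k_0$, depending only on $\eta$ and $\gamma$, such that the following hold whenever $k_0\le k\le d^{1-\eta}$ and $n\ge k\log d$.*

1. *(Constant gap.) Restrict to problems where $|\tau_j^*(S_j)|\ge c$ almost surely at every stage and $\tau_t^*$ is one of two known functions of one binary coordinate. Then $\mathfrak R_t\ge c\sqrt{k\log d/n}$ and $\mathfrak L_t\ge c\,k\log d/n$.*
2. *(Empty abstraction.) Let $\alpha=0$, and restrict to problems where $\tau_t^*$ is one of two known constants. Then $\mathfrak R_t\ge c\sqrt{k\log d/n}$.*
3. *(Screening.) There are two families with the gap in part 1. In the first, $\tau_t^*$ is constant. In the second, it depends only on coordinate 1, with a slope $\vartheta$ satisfying $|\vartheta|\,\|S_{t,1}\|_2\ge c\sqrt{k\log d/n}$. Every test between the families errs with probability at least $1/4$ on some member.*

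Discretizing the coefficients gives $H_j(u)\lesssim k\log(2d/u)$, so Theorem 1 gives error $O(\sqrt{k\log(dn)/n})$. Under a gap, $\|\ell_t\|_1\le\|\ell_t\|_2^2/c$, so it also gives decision loss $O(k\log(dn)/n)$. Parts 1 and 2 are thus sharp up to constants when $\log n\lesssim\log d$.

Consequently, the on-policy dimension adaptation of Cao and Zhou cannot extend to the optimal policy. Their on-policy screen detects one active standardized coordinate at signal strength of order $\sqrt{\log d/n}$. For the optimal contrast, every screen needs a signal larger by the square root of *tomorrow's* sparsity.

**Conclusions and limitations.** A small abstraction at one stage does not by itself make that stage's optimal contrast easy to learn. We have identified how much later complexity it inherits. Our rates for smooth classes leave logarithmic gaps, and Theorem 3 does not cover $\alpha>1$. The upper bounds have constants exponential in $T$, and (1) need not be computationally efficient. We do not claim that the nuisance term $\rho$ is optimal.

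# Supplementary Materials

- Section EC.1 proves the guarantees for Algorithm 1.
- Section EC.2 constructs the hard instances shared by the lower bounds.
- Section EC.3 proves the results of Section 5.

## EC.1. Proofs for Estimation

**Lemma EC.1 (Target shift).** *For a fixed deterministic continuation policy $\pi$, let $b_t=\mathbb E[Y_t^\pi\mid S_t]-\tau_t^*$. Then*
$$|b_t|\lesssim\sum_{j>t}\mathbb E[\ell_j^\pi(S_j)\mid S_t]+\sum_{j\ge t}\mathbb E[\zeta_j(S_j)\mid S_t].$$

*Proof of Lemma EC.1.* Put $e_j(s,a)=\mathbb E[\Gamma_j(a)\mid S_j=s]-Q_j^*(s,a)$ and
$$\bar e_j(s)=\mathbb E[W_j\mid S_j=s]-V_j^*(s)=e_j(s,\pi_j(s))-\ell_j^\pi(s),\qquad\bar e_{T+1}=0 .$$
With $\lambda=\pi_j^b(a\mid s)/\hat\pi_j^b(a\mid s)$, the Markov property and the Bellman equation give
$$e_j(s,a)=(1-\lambda)(\hat Q_j-Q_j^*)(s,a)+\lambda\gamma\,\mathbb E[\bar e_{j+1}(S_{j+1})\mid S_j=s,A_j=a].$$
Hence $|e_j(s,a)|\le\epsilon^{-1}\{\zeta_j(s)+\mathbb E[|\bar e_{j+1}|\mid S_j=s]\}$. Iterate this inequality and use $b_t=e_t(\cdot,1)-e_t(\cdot,0)$. ∎

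The next lemma is the argument of Amortila et al. (2024), with an additional $L_2$ shift in the target.

**Lemma EC.2 (Regression with a shifted target).** *Suppose $Y$ and the members of a finite class $\mathcal F$ are bounded by $B$, and $\|\bar f-\tau\|_\infty\le u$ for some $\bar f\in\mathcal F$. Let $b=\mathbb E[Y\mid S]-\tau$. The solution of (1) from $n$ independent observations satisfies $|\hat f-\tau|\le5u+G$ for a random function $G\ge0$ with*
$$\mathbb E\|G\|_2^2\lesssim\|b\|_2^2+B^2(1+\log|\mathcal F|)/n .$$

*Proof of Lemma EC.2.* Write $L_n(f,g)$ for the antisymmetric objective in (1). Let $G_f=(f-\bar f)\,\mathbb I[|f-\bar f|\ge4u]$. The summand of $L_n(f,\bar f)$ equals $G_f^2+2G_f(\bar f-Y)$ and is at most $4B|G_f|$ in absolute value. Since $u|G_f|\le G_f^2/4$, its mean is at least
$$\tfrac12\|G_f\|_2^2-2\|G_f\|_2\|b\|_2\ \ge\ \tfrac14\|G_f\|_2^2-4\|b\|_2^2 .$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, every $f$ satisfies
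$$L_n(f,\bar f)\ge\tfrac18\|G_f\|_2^2-E,\qquad E=4\|b\|_2^2+CB^2(x+\log|\mathcal F|)/n .$$
On this event, antisymmetry gives $\max_gL_n(\bar f,g)\le E$. Therefore $L_n(\hat f,\bar f)\le E$ and $\|G_{\hat f}\|_2^2\le16E$. Take $G=|G_{\hat f}|$ and integrate over $x$. ∎

*Proof of Theorem 1.* Write $\ell_t=\ell_t^{\hat\pi}$.

**Step 1: Bound the decision loss in $L_2$.** Condition on the later folds and apply Lemma EC.2 with $u=u_t(\alpha)$. A wrong action implies $|\tau_t^*|\le5u+G$, so
$$\ell_t\le10u\,\mathbb I[|\tau_t^*|\le10u]+2G .$$
The margin condition, Lemma EC.1 and Jensen's inequality give
$$\mathbb E\|\ell_t\|_2^2\lesssim r_t(\alpha)^2+\rho^2+\sum_{j>t}\mathbb E\|\ell_j\|_2^2 .$$
Backward induction yields $\mathbb E\|\ell_t\|_2^2\lesssim\bar r_t^2$.

**Step 2: Bound the reported contrast.** At resolution $u_t(0)$, the two lemmas give
$$\mathbb E\|\hat\tau_t-\tau_t^*\|_2^2\lesssim r_t(0)^2+\rho^2+\sum_{j>t}\mathbb E\|\ell_j\|_2^2 .$$
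Substituting Step 1 proves the first claim.

**Step 3: Bound the regret.** Splitting on $\{|\tau_t^*|\le x\}$ gives $\|\ell_t\|_1\le Mx^{1+\alpha}+\|\ell_t\|_2^2/x$. Take expectations and set $x=\bar r_t^{\,2/(2+\alpha)}$. Finally, the value loss equals $\sum_t\gamma^{t-1}\mathbb E_{\hat\pi}[\ell_t(S_t)]$, which overlap bounds by $\sum_t\epsilon^{1-t}\|\ell_t\|_1$. ∎

## EC.2. The Hard Instances

**Overview.** Today's action routes the process to one of two future populations. In one population, the future contrast is drawn from one of two priors. The priors give different gains from acting optimally, but the data can distinguish them only through products of at least $m$ rewards.

### EC.2.1. A parity prior

Fix $m\equiv2\pmod4$ and $\Omega=\mathbb F_2^q$, of size $D=2^q$. We allow $D=1$. A *signed character* is a function $\omega\mapsto\pm(-1)^{\langle y,\omega\rangle}$ with $y\in\Omega$. Given $\sigma\in\{-1,1\}$, draw independent uniform signed characters $\xi_1,\dots,\xi_{m-1}$. Set
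$$\xi_m=\sigma\prod_{l<m}\xi_l,\qquad\theta(\omega)=\frac{\frac12+\sum_{l\le m}\xi_l(\omega)}{m+1}.$$
Then $\xi_m$ is also a signed character. Because $m$ is even, $1/(2m+2)\le|\theta|\le1$.

**Lemma EC.3 (Separation in value).** *Given $\sigma$, the values $\theta(\omega)$ are pairwise independent. Moreover $\mathbb E_\sigma[\theta(\omega)_+]=c_m+\sigma\Delta_m$ for constants $c_m,\Delta_m$ with $1/(4m^2)\le\Delta_m\le1/(2m+2)$.*

*Proof of Lemma EC.3.* A uniform signed character takes independent uniform values at two distinct points, which proves the first claim.

At one point, $(\xi_l(\omega))_{l\le m}$ has density $1+\sigma\prod_l\varepsilon_l$ with respect to independent uniform signs $\varepsilon_l$. Thus
$$(m+1)\Delta_m=\mathbb E\Big[\Big(\tfrac12+\sum_l\varepsilon_l\Big)_+\prod_l\varepsilon_l\Big].$$
Let $K=\sum_{l\ge3}\varepsilon_l$. The average of $(\frac12+K+\varepsilon_1+\varepsilon_2)_+\,\varepsilon_1\varepsilon_2$ over $\varepsilon_1,\varepsilon_2$ is $3/8$ if $K=0$, $1/8$ if $K=-2$, and zero otherwise. Since $4$ divides $m-2$, the product of the remaining signs is $1$ in the first case and $-1$ in the second. Hence
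$$\Delta_m=\frac{3P(K=0)-P(K=-2)}{8(m+1)} .$$
Zero is the most likely of the $m-1$ values of $K$, and both bounds follow. ∎

### EC.2.2. Embedding the prior in a decision process

Fix stages $t<j$ and an amplitude $0<u\le1/4$, and put $v=\gamma^{j-t}u\Delta_m$. The behavior policy is uniform. At stages other than $t$ and $j$, the reward is one quarter of the action. Only $A_t$ affects transitions.

Choose a law for $S_t=X$, a routing function $\psi$ with values in $[0,1]$ and mean $\bar\psi$, and a function $g$ with $|g\pm v\psi|\le1/2$. After action $A_t$, draw a label $J$ that equals $A_t$ with probability $\psi(X)$ and equals $\circ$ otherwise. Intermediate states carry $J$ in a coordinate outside their abstraction. At stage $j$, draw $S_j=Z\sim\nu_J$, for three fixed laws $\nu_0,\nu_1,\nu_\circ$. All other state coordinates are independent noise with a fixed law.

The range of $Z$ contains disjoint blocks $B_1,\dots,B_N$, and each point of a block has a tag $\omega(z)\in\Omega$. Given $\sigma$, draw independent copies $\theta_1,\dots,\theta_N$ of $\theta$. For fixed functions $f_0$ and $0\le\chi\le1$, put
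$$f(z)=f_0(z)+u\chi(z)\sum_i\mathbb I[z\in B_i]\,\theta_i(\omega(z)).$$
We require $|f|\le1/2$ for all values $\theta_i\in[-1,1]$, together with three conditions.

- **(C1)** Under $\nu_1$, the block and tag are uniform on $\{1,\dots,N\}\times\Omega$, and $f_0=0$ and $\chi=1$ almost surely.
- **(C2)** Under $\nu_0$, $f$ lies in $[0,u]$ and does not depend on the $\theta_i$.
- **(C3)** Under the behavior law, each block has probability at most $\mu$, and the tag is uniform given the block.

Let $\Phi=\int f_+\,d\nu_1-\int f_+\,d\nu_0$, so that $|\Phi|\le u$. The rewards $R_j$ and $R_t$ take values $\pm1$, are drawn independently of the transitions, and have means
$$A_jf(Z)\qquad\text{and}\qquad A_t\{g(X)+\sigma v\psi(X)-\gamma^{j-t}\psi(X)\Phi\}.$$
Backward induction gives
$$\tau_j^*=f,\qquad\tau_t^*=g+\sigma v\psi,\qquad\tau_i^*=1/4\quad(i\ne t,j).$$

Under any continuation policy that ignores the label, the stage-$t$ contrast is $g+y\psi$ with $|y|\le2u$, and the other contrasts are unchanged. These functions belong to the stated classes in the proofs of Theorems 2–4. The state-action concentrability is at most $4$. Those instances therefore also meet the concentrability and uniform well-specification conditions of Cao and Zhou.

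**Proposition EC.1 (Indistinguishability).** *Let $\Lambda=2n\mu u^2$, and suppose*
$$2\sqrt{\Lambda/D}+N\Big(D^{1-m}\sum_{r\ge m}\frac{\Lambda^r}{r!}\Big)^{1/2}\le\frac12 .\tag{EC.1}$$
*Then every test of $\sigma$ errs with probability at least $1/4$ on some instance. Consequently, every estimator of $\tau_t^*$ has expected $L_2$ error at least $v\|\psi\|_2/4$ on some instance.*

*Proof of Proposition EC.1.* Let $P_\sigma$ be the law of the sample, averaged over the prior. We show that the left side of (EC.1) bounds $\mathrm{TV}(P_+,P_-)$.

**Step 1: Remove the information in $R_t$.** By Lemma EC.3, (C1) and (C2),
$$\mathbb E_\sigma\Phi=\bar\Phi+\sigma u\Delta_m,\qquad\operatorname{Var}_\sigma\Phi\le u^2/(ND),$$
for a constant $\bar\Phi$. Define $P_\sigma'$ by replacing $\Phi$ with $\mathbb E_\sigma\Phi$ in the mean of $R_t$. That mean becomes $A_t\{g-\gamma^{j-t}\psi\bar\Phi\}$, which involves no unknown quantity.

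For $\pm1$ variables with means $a,a'\in[-3/4,3/4]$, the Kullback–Leibler divergence is at most $3(a-a')^2$. Given the $\theta_i$, the replacement therefore costs divergence at most $\frac32n\bar\psi(\Phi-\mathbb E_\sigma\Phi)^2$. Conditions (C1) and (C3) imply $\bar\psi/2\le N\mu$, so the prior mean of this divergence is at most $3\Lambda/(2D)$. Pinsker's and Jensen's inequalities give $\mathrm{TV}(P_\sigma,P_\sigma')\le\sqrt{\Lambda/D}$.

**Step 2: Expand the likelihood in one block.** Under $P_\sigma'$, condition on all data except the rewards $R_j$. The conditioning variables have a law that is free of $\sigma$ and the $\theta_i$. Rewards in different blocks are conditionally independent, so total variation is at most the sum of the blockwise distances.

Fix a block, and index by $a=1,\dots,n_0$ the trajectories that visit it and have $A_j=1$. Write $\omega_a$ for their tags and $\bar\xi=m^{-1}\sum_l\xi_l$. Take as reference the reward law obtained by setting $\bar\xi=0$, and call its means $f_a^\circ$. The likelihood ratio is
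$$\prod_a\{1+w_a\bar\xi(\omega_a)\},\qquad w_a=\frac{m}{m+1}\cdot\frac{u\chi(Z_a)R_{j,a}}{1+R_{j,a}f_a^\circ}.$$
Under the reference law, the $w_a$ are independent and centered, with variance at most $2u^2$. For $I\subseteq\{1,\dots,n_0\}$, put
$$d_I=\mathbb E_+\prod_{a\in I}\bar\xi(\omega_a)-\mathbb E_-\prod_{a\in I}\bar\xi(\omega_a).$$
The products $\prod_{a\in I}w_a$ are orthogonal, so the blockwise distance is at most
$$\tfrac12\Big\{\sum_Id_I^2\,(2u^2)^{|I|}\Big\}^{1/2}.\tag{EC.2}$$

**Step 3: Use the parity constraint.** The product $\prod_{a\in I}\bar\xi(\omega_a)$ is the average, over assignments of $I$ to $m$ possibly empty sets $I_1,\dots,I_m$, of
$$\prod_{l\le m}\prod_{a\in I_l}\xi_l(\omega_a)=\sigma^{|I_m|}\prod_{l<m}\ \prod_{a\in I_l\cup I_m}\xi_l(\omega_a).$$
The $l$th factor on the right has prior mean one if $|I_l|+|I_m|$ is even and $\sum_{a\in I_l\cup I_m}\omega_a=0$. Otherwise its mean is zero.

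An assignment thus contributes to $d_I$ only if every $|I_l|$ is odd and the $m$ sums $\sum_{a\in I_l}\omega_a$ coincide. The first condition forces $|I|\ge m$. Under that condition the sums are independent and uniform, so they coincide with probability $D^{1-m}$. Hence $d_I=0$ for $|I|<m$. For the remaining $I$ we have $0\le d_I\le2$, and averaging over the tags gives $\mathbb E d_I^2\le4D^{1-m}$.

**Step 4: Combine the bounds.** By (C3), $\mathbb E\binom{n_0}r\le(n\mu)^r/r!$. Average (EC.2) using Jensen's inequality and sum over blocks. This bounds $\mathrm{TV}(P_+',P_-')$ by the second term of (EC.1). With Step 1, we obtain $\mathrm{TV}(P_+,P_-)\le1/2$, so every test has average error at least $1/4$. An estimate within distance less than $v\|\psi\|_2$ of $\tau_t^*$ identifies $\sigma$, which proves the last claim. ∎

**The two-state design.** We often take $X\in\{0,1\}$, placed in the first coordinate, with $P(X=1)=\bar\psi$, $\psi(x)=x$ and $g(x)=(1-x)/4$. Then $\tau_t^*(1)=\sigma v$, so the action chosen at $x=1$ is a test of $\sigma$. Under (EC.1),
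$$\mathfrak R_t\ge v\sqrt{\bar\psi}/4,\qquad\mathfrak L_t\ge v\bar\psi/4 .\tag{EC.3}$$
Suppose also that $\bar\psi\le v^\alpha$ and that $f$ is a fixed positive constant under $\nu_\circ$. Then Assumption 3 holds with a constant $M$. Indeed, at stages $t$ and $j$ the contrast has magnitude at least $v$ on an event of probability $\bar\psi$, and is a fixed positive constant elsewhere.

## EC.3. Proofs of the Minimax Rates

**Bump functions.** Fix an integer $\bar\beta\ge\max_j\beta_j$. Let $F$ be the distribution function on $[0,1]$ with density proportional to $s^{\bar\beta}(1-s)^{\bar\beta}$, and set $\varphi(z)=1-F(8|z|-1)$. This function is $\bar\beta$ times continuously differentiable, equals one for $|z|\le1/8$, and vanishes for $|z|\ge1/4$. Symmetry and unimodality give $F'\ge\min\{F,1-F\}$. For points $z_i$ on a grid of spacing $h\le1$, the function $\sum_ia_i\varphi((z-z_i)/h)$ has Hölder norm of order $\beta$ at most $C\max_i|a_i|h^{-\beta}$.

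### EC.3.1. Arbitrary state distributions

*Proof of Theorem 2.*

**Step 1: Upper bounds.** Hölder balls satisfy $H_j(u)\lesssim u^{-p_j}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence
$$r_j(\alpha)\lesssim n^{-\frac{2+\alpha}{2(2+\alpha+p_j)}}=n^{-\frac1{2+2p_j/(2+\alpha)}} .$$
Apply Theorem 1 with $\rho=0$.

**Step 2: Lower bounds due to stage $t$.** These are classical. We use Assouad's lemma in the following form (Tsybakov 2009, Theorem 2.12). If sample laws are indexed by $N$ signs and neighbors have divergence at most $1/2$, then every estimator makes at least $N/4$ sign errors in expectation under some law.

Let no action affect transitions, and give every other stage contrast $1/4$. Let $R_t=\pm1$ have mean $A_t\tau(X_t)$.

For estimation, take $X_t$ uniform. Let $\tau$ be $1/4$ plus $N\asymp u^{-p_t}$ disjoint bumps of heights $\pm u$ and width of order $u^{1/\beta_t}$. Neighbors have divergence $O(nu^{2+p_t})$. With $u$ a small multiple of $n^{-1/(2+p_t)}$, the expected $L_1$ error, and hence the $L_2$ error, is at least of order $u$.

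For decision loss, take $u=n^{-1/(2+\alpha+p_t)}$. Spread mass $cu^\alpha$ evenly over $N\asymp u^{-p_t}$ bump centers where $\tau=\pm u$. Put the remaining mass at a distant point where $\tau$ is a positive constant. Neighbors have divergence $O(c)$, so for small $c$ the decision loss is at least of order $u^{1+\alpha}$. Both families satisfy Assumption 3.

**Step 3: Lower bounds due to a later stage.** Choose $j>t$ with $p_j=p_{>t}=:p$. Use the two-state design with $D=1$, and let $m$ be the smallest admissible integer exceeding $\log n$. Set
$$u=n^{-1/(2+\alpha+p)},\qquad h=Cu^{1/\beta_j},\qquad\bar\psi=cv^\alpha .$$
Take points $z_0,\dots,z_N$ of an $h$-grid in $[0,1/2]^{k_j}$, with $N\asymp u^{-p}$, and let $z_\circ=(1,\dots,1)$. Let $B_i=\{z_i\}$ for $i\ge1$. Let $\nu_1$ be uniform on these blocks, and let $\nu_0,\nu_\circ$ be point masses at $z_0,z_\circ$. With $\theta_0=1$, define
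$$f(z)=c_0\varphi(z-z_\circ)+u\sum_{i=0}^N\theta_i\varphi((z-z_i)/h).$$
For large $C$ and small $c_0$, this function lies in $\mathcal G_j$. On the support of $Z$ it has the required form, and (C1)–(C3) hold with $\mu=\bar\psi/(2N)$.

We have $\Lambda=n\bar\psi u^2/N\lesssim c\,nu^{2+\alpha+p}=c$. Choose $c$ so that $\Lambda\le1/64$. The first term of (EC.1) is then at most $1/4$. The second is at most $N\sqrt{2/m!}$, which tends to zero because $N\lesssim n$ and $m\ge\log n$. By (EC.3),
$$\mathfrak R_t\gtrsim v^{1+\alpha/2},\qquad\mathfrak L_t\gtrsim v^{1+\alpha}.$$
Since $v\gtrsim u/\log^2n$, the theorem follows. ∎

*Proof of Proposition 1.* Use the two-state design with
$$m=2,\quad N=1,\quad u=n^{-1/(2+\alpha+p)},\quad D=2^{\lceil u^{-p}\rceil},\quad\bar\psi=v^\alpha/4 .$$
Let $B_1=\Omega$, with $\nu_1$ uniform and $f=u\theta_1$ there. Let $\nu_0$ and $\nu_\circ$ be point masses at two further points, where $f=u$ and $f=1/4$ respectively.

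Take each $\mathcal G_i$ to be the set of optimal contrasts that occur. The class $\mathcal G_j$ has at most $4D$ members and sup-norm diameter at most $2u$, so $H_j(x)\lesssim x^{-p}$. With $\mu=\bar\psi/2$, we have $\Lambda\le u^{-p}/4\le\frac12\log D$. The left side of (EC.1) is at most $2\sqrt{\Lambda/D}+\sqrt{e^\Lambda/D}$, which tends to zero. Apply (EC.3) with $v\asymp u$. ∎

### EC.3.2. Regular state distributions

*Proof of Theorem 3, upper bound.* Use $T$ folds and the pseudo-outcomes with the known $\pi^b$ and $\hat Q=0$. Put $\delta_j=(\log n/n)^{1/(2+p_j)}$ and $\bar\delta_j=\max_{i\ge j}\delta_i$.

**Step 1: Fit local polynomials.** At stage $j$, partition the cube into cells of side $h\asymp\delta_j^{1/\beta_j}$. In each cell, regress $Y_j^{\hat\pi}$ by least squares on polynomials of degree less than $\beta_j$. Clip the fit to $[-1,1]$, call it $\tilde\tau_j$, and set $\hat\pi_j=\mathbb I[\tilde\tau_j>0]$.

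Condition on the later folds. Let $w_j(x)$ be the conditional mean of $|b_j(S_j)|$ given that $X_j$ lies in the cell of $x$. Fix a cell $\mathcal C$. Let $U$ be its vector of monomials, rescaled to the unit cube, and let $P$ be a Taylor polynomial with $|\tau_j^*-P|\lesssim\delta_j$ on $\mathcal C$.

By the density bounds, $h^{-k_j}\mathbb E[UU^\top\mathbb I_{\mathcal C}]$ has smallest eigenvalue bounded below, and $h^{-k_j}\mathbb E[U(Y_j^{\hat\pi}-P)\mathbb I_{\mathcal C}]$ has norm $O(\delta_j+w_j)$. By Bernstein's inequality, with probability at least $1-1/n$, their empirical versions differ from them by $O(\sqrt{\log n/(nh^{k_j})})=O(\delta_j)$ in every cell. The normal equations then give
$$|\tilde\tau_j-\tau_j^*|\le C_1(\delta_j+w_j)\tag{EC.4}$$
everywhere. We work on the intersection of these $T$ events. Its complement contributes $O(1/n)$ to the risk.

**Step 2: Propagate two norms.** By (EC.4),
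$$\ell_j^{\hat\pi}\le2C_1\delta_j\,\mathbb I[|\tau_j^*|\le2C_1\delta_j]+2C_1w_j .$$
Conditional expectation contracts both $L_1$ and $L_\infty$. Lemma EC.1, the margin condition and backward induction therefore give $\|\ell_j^{\hat\pi}\|_\infty\lesssim\bar\delta_j$ and $\|\ell_j^{\hat\pi}\|_1\lesssim\bar\delta_j^{1+\alpha}$. With $\delta=\bar\delta_{t+1}$, it follows that
$$\|w_t\|_\infty\lesssim\delta,\qquad\|w_t\|_1\lesssim\delta^{1+\alpha}.$$
Hence $\|\tilde\tau_t-\tau_t^*\|_2\lesssim\delta_t+\delta^{1+\alpha/2}$, which settles the case $p_t\ge\alpha$.

**Step 3: Project when $p_t<\alpha$.** Let $\hat\tau_t$ minimize $\int(|g-\tilde\tau_t|-C_1\delta_t)_+\,dx$ over the compact class $\mathcal G_t$. Put $e=\hat\tau_t-\tau_t^*$. Comparison with $g=\tau_t^*$ gives
$$\int(|e|-2C_1\delta_t)_+\,dx\lesssim\delta^{1+\alpha}.\tag{EC.5}$$
The function $e$ has Hölder norm at most two. On any subcube $\mathcal C$ of side $h$, Taylor approximation and equivalence of norms on polynomials give
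$$\sup_{\mathcal C}|e|\lesssim h^{\beta_t}+h^{-k_t}\int_{\mathcal C}|e|\lesssim h^{\beta_t}+\delta_t+h^{-k_t}\delta^{1+\alpha}.$$
Taking $h=\delta^{(1+\alpha)/(\beta_t+k_t)}$ yields $\|e\|_\infty\lesssim\delta_t+\delta^{(1+\alpha)/(1+p_t)}$. Using (EC.5) again,
$$\|e\|_2^2\lesssim\delta_t^2+\|e\|_\infty\delta^{1+\alpha}\lesssim\delta_t^2+\delta^{(1+\alpha)(2+p_t)/(1+p_t)}=\delta_t^2+\delta^{2\kappa}.\qquad∎$$

*Proof of Theorem 3, lower bound.* The term $n^{-1/(2+p_t)}$ follows from the uniform design in Step 2 of the proof of Theorem 2. Choose $j>t$ with $p_j=p_{>t}=:p$. If $p\le\alpha$, then $\kappa/(2+p)\ge1/2$ and the first term dominates. We therefore assume $p>\alpha$. At all stages other than $t$ and $j$, let $X_i$ be uniform noise.

**Step 1: Construct stage $j$.** Take $D=1$ and $m\asymp\log n$ as before. Set $h=n^{-1/(2\beta_j+k_j)}$ and $u=c_1h^{\beta_j}$. Choose a multiple $a$ of $h$ such that
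$$\tfrac12c_2(u/m)^\alpha\le a^{k_j}\le c_2(u/m)^\alpha .$$
This is possible for large $n$ because $p>\alpha$. Tile $[0,a]^{k_j}$ by blocks $B_i$ of side $h$ with centers $z_i$. Writing $z^{(l)}$ for coordinates, define
$$f(z)=u+c_0\sum_{l\le k_j}(z^{(l)}-a)_+^{\beta_j}-u\sum_i(1-\theta_i)\varphi((z-z_i)/h).$$
For small $c_0$ and $c_1$, this function belongs to $\mathcal G_j$ and has the form required in Section EC.2.2.

Let $\nu_1$ be uniform on the union of the balls $|z-z_i|\le h/8$, where $f=u\theta_i$. Let $\nu_0$ be uniform on a subset of $[0,a]^{k_j}$ of the same volume that avoids the supports of all bumps. Let $\nu_\circ$ be uniform on the rest of the unit cube. Take $\bar\psi$ to be twice the volume of the support of $\nu_1$, so that $\bar\psi\asymp(u/m)^\alpha$.

Then $Z$ is exactly uniform, and (C1)–(C3) hold with $\mu=h^{k_j}$. We have $\Lambda=2c_1^2$ and $N\le n$, so (EC.1) holds for small $c_1$ and large $n$.

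**Step 2: Verify the margin at stage $j$.** Outside the blocks, $f\ge u$. For $u\le x\le1$, the part of this region where $f\le x$ has volume at most
$$\{a+(x/c_0)^{1/\beta_j}\}^{k_j}\lesssim u^\alpha+x^p\lesssim x^\alpha .$$

Inside a block, $f/u=1-(1-\theta_i)\varphi$. Put $\iota=1/(2m+2)$ and suppose $x/u\le\iota/4$. If $\theta_i\ge\iota$, then $|f|>x$ throughout the block. If $\theta_i\le-\iota$, then $|f|\le x$ confines $\varphi$ to an interval of length at most $2x/u$ within $[1/4,\,1-\iota/4]$. There $F'\ge\iota/4$, so this event occupies a fraction $O(mx/u)$ of the block.

For larger $x$ the same bound is trivial. Since $\alpha\le1$, the blocks contribute probability at most
$$a^{k_j}\min\{1,Cmx/u\}\le a^{k_j}(Cmx/u)^\alpha\lesssim x^\alpha .$$

**Step 3: Construct stage $t$.** Let $X$ be uniform, let $x_0$ be the center of its cube, and take $g=1/4$. Set
$$\lambda=C\max\big\{\bar\psi^{1/k_t},\ (u\bar\psi)^{1/(\beta_t+k_t)}\big\},\qquad
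\psi(x)=\frac{\bar\psi\,\varphi((x-x_0)/\lambda)}{\lambda^{k_t}\int\varphi}.$$
For large $C$, the first entry of the maximum ensures $\psi\le1$. The second ensures $g+y\psi\in\mathcal G_t$ for $|y|\le2u$. Taking $c_2$ small then ensures $\lambda\le1$, so $\mathbb E\psi(X)=\bar\psi$. The margin holds at stage $t$ because $g\pm v\psi\ge1/8$.

Proposition EC.1 gives a lower bound of order $v\|\psi\|_2\asymp v\bar\psi\lambda^{-k_t/2}$. Up to powers of $\log n$, this equals
$$u^{1+\alpha}\min\Big\{u^{-\alpha/2},\ u^{-\frac{(1+\alpha)p_t}{2+2p_t}}\Big\}=u^\kappa .$$
Finally, $u\asymp n^{-1/(2+p)}$. ∎

### EC.3.3. Sparse contrasts

*Proof of Theorem 4.*

**Step 1: Use characters as state coordinates.** Take $j=t+1$, and fix an admissible $m\ge2+4/\eta$. Let $N=\lfloor k/m\rfloor$, and let $D$ be the largest power of two not exceeding $d/N$. For $k\ge m$, we have $D\ge d^\eta$ and $N\log D\asymp k\log d$.

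Assign $D$ coordinates to each block, indexed by $y\in\Omega$. The state with block $i$ and tag $\omega$ has entries $(-1)^{\langle y,\omega\rangle}$ in the coordinates of block $i$, and zeros elsewhere. Let $\nu_1$ be uniform on these states, and let $\nu_0=\nu_\circ$ be the point mass at the origin.

Put $f=u\theta_i(\omega)$ on the blocks and $f(0)=u/(2m+2)$. Each signed character is a signed state coordinate. Hence $f$ is affine, with intercept $u/(2m+2)$ and at most $mN\le k$ nonzero slopes, each bounded by $u$. Conditions (C1)–(C3) hold with $\mu=\bar\psi/(2N)$.

**Step 2: Verify indistinguishability.** In each case below, $\bar\psi u^2=N\log D/(16n)$, so $\Lambda=(\log D)/16$. Since $e^\Lambda\le D$, the left side of (EC.1) is at most
$$\tfrac12\sqrt{\log D/D}+ND^{(2-m)/2}\le\tfrac12\sqrt{\log D/D}+1/d .$$
This is below $1/2$ when $k_0$ is large.

**Step 3: Choose stage $t$.** For part 1, use the two-state design with $u=1/4$ and $\bar\psi=N\log D/n\le1/2$. Every optimal contrast has magnitude at least the constant $v=\gamma\Delta_m/4$, and (EC.3) gives both bounds.

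For part 2, take $\psi\equiv1$, $g=0$ and $u^2=N\log D/(16n)$. Then $\tau_t^*\equiv\sigma v$ with $v\asymp\sqrt{k\log d/n}$, and Proposition EC.1 applies.

For part 3, modify part 1 by taking $g(x)=1/4+vx$. The two possible contrasts are $1/4$ and $1/4+2vx$. The standardized slope of the second is $2v\sqrt{\bar\psi}\asymp\sqrt{k\log d/n}$, and a test between them is a test of $\sigma$. ∎
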